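# Stable strong duality on compact manifolds: The half-dimension limit and the four projective planes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Strong duality for nonconvex cone-constrained problems is often derived from convexlikeness. To yield stable strong duality, convexlikeness has to survive linear perturbations. We determine how far this is possible on a compact connected smooth $d$-dimensional manifold $M$ without boundary, of codimension at least three in its affine hull. Suppose that all affine problems on $M$ with $m$ objectives and $p$ constraints are convexlike. The largest possible value of $m+p$ is then $\lceil d/2\rceil$, except for $d=2,4,8,16$, where it is $d/2+1$ (Theorem 4). We classify all manifolds that reach $d/2+1$ (Theorem 3). Up to affine isomorphism, their convex hull is the set of positive semidefinite $3\times3$ matrices of trace one over the reals, complex numbers, quaternions or octonions, or its projection along an invertible matrix. As an application, the quaternionic and Cayley planes are, up to homeomorphism, the only Eells–Kuiper manifolds of dimensions 8 and 16 with a smooth tight embedding.

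**Keywords:** stable strong duality, convexlike mappings, hidden convexity, projective planes, tight embeddings.

## 1. Introduction, Preliminaries and Basic Tools

Let $X=\mathbb R^N$, and let $Y,Z$ be spaces of finite dimensions $m\ge1$, $p\ge0$, ordered by pointed closed convex cones $K,S$ with nonempty interiors. For $C\subset X$, $F:C\rightrightarrows Y$ and $G:C\rightrightarrows Z$, consider

$$\text{(CSP)}\qquad \operatorname{WInf}\bigcup\{F(x):x\in C,\ G(x)\cap(-S)\neq\emptyset\}.$$

Weak infima, the Lagrange dual and strong duality are understood as in Dinh and Long [1]. Strong duality is *stable* if it holds with $F-L$ in place of $F$ for every linear $L:X\to Y$. The pair $F\times G$ is *convexlike on $C$* if $(F\times G)(C)+K\times S$ is convex.

In [1, Theorem 5(i)], stable strong duality is stated for convexlike pairs with a Slater point. The separation argument there needs every pair $(F-L)\times G$ to be convexlike. We call this property *stable convexlikeness*. It is not automatic. Take $C=[0,2]$, $F=0$, $G(x)=1-x^2$ and $K=S=\mathbb R_+$. This pair is convexlike and has a Slater point, but for $L(x)=-x$ the primal value is $1$ and the dual value is $\max_{\lambda\ge0}\min\{\lambda,2-3\lambda\}=1/2$.

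This raises the question of how many objectives and constraints a nonconvex problem can carry while remaining stably convexlike. We answer it when $C$ is a compact connected smooth $d$-manifold without boundary, of codimension at least three. The total cannot exceed $d/2+1$. This value is reached only in four dimensions, and only by problems whose convex relaxation is a $3\times3$ semidefinite program.

Many sufficient conditions for such hidden convexity are known, for quadratic maps [2]–[5], rotation matrices [6] and more general spaces [7]. They include the convexity of the extremal models found below [2]–[4]. Our contribution is the converse.

The closest earlier results concern tight embeddings. Kuiper [8] showed that a smooth tight $2a$-manifold with Morse number three spans $\mathbb R^{3a+1}$ or $\mathbb R^{3a+2}$. Thorbergsson [9] obtained such restrictions for $(a-1)$-connected manifolds. For rigidity in $\mathbb R^{3a+2}$, see [8], [10]. Section 3 adapts the use of Hessian indices, top-sets and characteristic classes in these works, without assuming tightness or higher connectivity. Section 4 borrows the idea of tangential projection from Zak's theory of Severi varieties [11]. Its main difficulty is the case $N=3a+1$, in which the convex hull is rigid although the manifold is not. To our knowledge, that case is new even for tight embeddings.

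Section 2 expresses stable convexlikeness in terms of faces. Section 3 finds the possible dimensions, and Section 4 proves the classification. The consequences for (CSP) and for tight embeddings are given in Section 5.

### The Four Projective Planes

Let $\mathbb F$ be $\mathbb R,\mathbb C,\mathbb H$ or $\mathbb O$, of real dimension $a$. Let $\mathbb J$ be the space of Hermitian $3\times3$ matrices over $\mathbb F$ with the trace inner product, so that $\dim\mathbb J=3a+3$. Denote by $\mathbb J_+$ the positive semidefinite cone and by $\mathcal R$ its set of rank-one elements. The trace-one parts of these sets are $\mathcal B$ and $\mathcal P\cong\mathbb FP^2$, respectively. For $e\in\mathcal P$, let $\mathbb J_e$ be the span of $\mathbb J_+\cap e^\perp$. We use the following standard facts [12].

* The cone $\mathbb J_+$ is self-dual, and its linear automorphisms classify matrices by signature. Its nonzero proper faces are the rays $\mathbb R_+e$ and the $(a+2)$-dimensional Lorentz cones $\mathbb J_+\cap\mathbb J_e$.
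* Two nonproportional elements of $\mathcal R$ lie in exactly one $\mathbb J_e$, and $e$ depends continuously on them.
* One has $\mathbb J_e=(T_e\mathcal R)^\perp$, and the determinant vanishes on both $\mathbb J_e$ and $T_e\mathcal R$. For $z\in\mathbb J_e$, the Hessian of $\langle z,\cdot\rangle|_{\mathcal P}$ at $e$ has, up to a positive factor, the two eigenvalues of $z$ in $\mathbb J_e$, each with multiplicity $a$.
* If $H^\#$ is the adjugate of $H$, then $\langle H^\#,e\rangle$ is the $2\times2$ determinant of the component of $H$ in $\mathbb J_e$.

For indefinite $H$, let $\pi_H:\mathbb J\to\mathbb J/\mathbb RH$ be the quotient map, and put

$$\mathcal P_H=\{e\in\mathcal P:\langle H^\#,e\rangle\le0\},\qquad \mathcal O_H=\{e\in\mathcal P:\langle H^\#,e\rangle<0\}.$$

Thus $e\in\mathcal P_H$ when $\langle H,\cdot\rangle$ vanishes at a nonzero element of $\mathbb J_+\cap\mathbb J_e$, and $e\in\mathcal O_H$ when it takes both signs on that cone.

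**Proposition 1.** *Let $H$ be invertible with trace zero. Then $\pi_H$ embeds $\mathcal P$. Every proper face of $\pi_H(\mathcal B)$ is a point of $\pi_H(\mathcal P_H)$ or a ball of dimension $a+1$.*

*Proof.* The matrix $H$ lies in no $\mathbb J_e$ and in no $T_e\mathcal R$. Hence $\pi_H$ embeds $\mathcal P$ and is injective on every proper face of $\mathcal B$. The preimage in $\mathcal B$ of a proper face is a proper face. Finally, an extreme point $\pi_H(e)$ is supported by some nonzero $z\in\mathbb J_+\cap H^\perp\cap e^\perp$, so $e\in\mathcal P_H$. $\square$

### Classical Tools

Homology and Stiefel–Whitney classes have coefficients in $\mathbb Z_2$ unless stated otherwise.

**(T1)** If a real vector bundle over $S^a$ has $w_a\ne0$, then $a\in\{1,2,4,8\}$ [13].

**(T2)** On a closed $2a$-manifold, the Wu class $v$ satisfies $w=\operatorname{Sq}v$ and $\langle v_a,\alpha\rangle=\alpha\cdot\alpha$ for $\alpha\in H_a$. The normal bundle of a closed manifold embedded in Euclidean space has zero top Stiefel–Whitney class [14, §11].

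**(T3)** A bilinear map $\mu:\mathbb R^a\times\mathbb R^a\to\mathbb R^a$ with $|\mu(v,w)|=|v||w|$ becomes the product $\bar vw$ in $\mathbb F$ after orthogonal changes of coordinates in the three spaces (Hurwitz; see [12, Chapter V]).

**(T4)** An upper semicontinuous map from a manifold to the nonempty compact subsets of $\mathbb R^N$ is Hausdorff continuous at a dense set of points [15].

## 2. Stable Convexlikeness and Faces of the Convex Hull

For a nonempty compact set $C\subset X$ and an integer $a\ge0$, consider the condition

$$(E_a)\qquad\text{every face of }\operatorname{conv}C\text{ of dimension at most }a\text{ is contained in }C.$$

An extreme point of a slice of codimension at most $a$ lies in a face of dimension at most $a$. Thus $(E_a)$ implies

$$\operatorname{conv}C\cap\Lambda=\operatorname{conv}(C\cap\Lambda)\quad\text{for every affine subspace }\Lambda\text{ of codimension at most }a.\tag{1}$$

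Conversely, a point in a face of dimension at most $a$ is extreme in a slice complementary to its minimal face. So (1) implies $(E_a)$. This equivalence appears in Li and Xie [16, Theorem 1]. The next theorem restates it in the form we need.

**Theorem 1.** *Let $C$ be nonempty and compact, and let $a=m+p-1$. The following are equivalent.*

(i) *Every affine pair $F\times G$ is convexlike, hence stably convexlike, on $C$.*

(ii) *For every affine $G:X\to\mathbb R^a$ with a Slater point in $C$ and every linear $\ell:X\to\mathbb R$,*
$$\min\{\ell(x):x\in C,\ G(x)\le0\}=\max_{\lambda\ge0}\min_{x\in C}\{\ell(x)+\langle\lambda,G(x)\rangle\}.$$

(iii) *$C$ satisfies $(E_a)$.*

*Under these conditions, (CSP) has stable strong duality for all affine data with a Slater point in $C$.*

*Proof.* (iii) ⇒ (i). Put $P=F\times G$, and take $b\in\operatorname{conv}C$ and $0\ne k\in K\times S$. Apply (1) to $\Lambda=P^{-1}(P(b)+\mathbb Rk)$. Some $x\in C\cap\Lambda$ then satisfies $P(b)\in P(x)+\mathbb R_+k$.

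(i) ⇒ (iii). Let $\Lambda=\{h=0\}$ with $h:X\to\mathbb R^a$ affine. Take $b\in\operatorname{conv}C\cap\Lambda$ and a linear $\ell$. For every $\varepsilon>0$, some linear isomorphism carries $K\times S$ into $\{(t,u)\in\mathbb R\times\mathbb R^a:|u|\le\varepsilon t\}$. Hence (i) gives $x_\varepsilon\in C$ with
$$|h(x_\varepsilon)|\le\varepsilon(\ell(b)-\ell(x_\varepsilon)).$$
A limit point $x$ lies in $C\cap\Lambda$ and satisfies $\ell(x)\le\ell(b)$. Separation gives (1).

In particular, (i) depends on the cones only through $m+p$.

Assume (i), and let $F,G$ be affine with a Slater point. If $y$ belongs to the value of the problem perturbed by $L$, then the convex set $((F-L)\times G)(C)+K\times S$ misses $(y-\operatorname{int}K)\times(-\operatorname{int}S)$. Separation and the Slater point give positive functionals $y^*\ne0$ and $z^*$ with
$$y^*(F(x)-L(x)-y)+z^*(G(x))\ge0\qquad(x\in C).$$
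Choose $k_0\in\operatorname{int}K$ with $y^*(k_0)=1$. The multiplier $z^*(\cdot)k_0$ attains $y$ in the dual problem, and weak duality gives equality of the values as in [1, Theorem 3]. This proves the last assertion. Its scalar case is (ii).

(ii) ⇒ (i) for the cone $\mathbb R_+^{a+1}$. We claim that if affine functions $g_0,\dots,g_j$, $j\le a$, are all negative at some $b\in\operatorname{conv}C$, then they are all negative at some point of $C$. This is clear for $j=0$. By induction, the constraints $g_i+\varepsilon\le0$, $i<j$, have a Slater point for small $\varepsilon>0$. Pad them with constant constraints and apply (ii) to the objective $g_j$. Evaluating the Lagrangian at $b$ shows that the minimum is negative. The claim follows, and compactness gives (i). $\square$

## 3. The Half-Dimension Limit

In Sections 3 and 4, $M\subset X$ is a compact connected $C^\infty$ submanifold without boundary, of dimension $d\geq1$ and with affine hull $X$. We assume that it satisfies $(E_a)$ with $a\ge1$.

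Let $\mathcal A$ be the space of affine functions on $X$, and let $\mathcal A_+$ consist of those nonnegative on $M$. Points of $X$ are regarded as elements of $\mathcal A^*$. For $x\in M$, put

$$W_x=\{f\in\mathcal A:f(x)=0,\ df|_{T_xM}=0\}.$$

This space has dimension $N-d$. For $f\in W_x$, write $f''_x$ for the Hessian of $f|_M$ at $x$.

Let $U$ be the set of $x\in M$ for which some $f\in W_x$ has $f''_x>0$ and $f>0$ on $M\setminus\{x\}$. This set is open and consists of exposed points of $\operatorname{conv}M$. It is nonempty, since it contains every point of $M$ farthest from the origin.

**Lemma 1.** *Let $x\in U$ and $g\in W_x$. If $g''_x$ has fewer than $a$ negative eigenvalues, then $g\in\mathcal A_+$.*

*Proof.* Otherwise we may assume that $g(y)=-1$ for some $y\in M$. Choose affine functions $h_1,\dots,h_j$, $j<a$, vanishing at $x$, such that $g''_x\ge0$ on the common kernel of their differentials. Adding multiples of $g$, we may assume $h_i(y)=0$.

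Let $f$ be as in the definition of $U$. The slice $\{h=0,\ g=-t\}$ has codimension at most $a$ and contains $x+t(y-x)$. For $0<t<1$, (1) gives a point $x_t\in M$ in this slice with $f(x_t)\le tf(y)$. Hence $|x_t-x|^2=O(t)$. In a chart centered at $x$, the equations $h(x_t)=0$ put $x_t$ within $O(t)$ of the common kernel. Taylor's formula gives $g(x_t)\ge-o(t)$, contradicting $g(x_t)=-t$. $\square$

**Proposition 2.** *If $N\ge d+2$, then $2a\le d$. If also $2a=d$, the following hold for $x\in U$.*

(i) *The cone $W_x\cap\mathcal A_+=\{g\in W_x:g''_x\ge0\}$ is a Lorentz cone depending smoothly on $x$. Its nonzero boundary elements will be called null.*

(ii) *For $0\ne g\in W_x$, the form $g''_x$ is degenerate exactly when $g$ or $-g$ is null. Its kernel then has dimension $a$.*

(iii) *The Hessians of two nonproportional null elements have complementary kernels, and $x$ is the only common zero of these elements in $M$.*

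*Proof.* By Lemma 1 applied to $\pm g$, the map $g\mapsto g''_x$ is injective. Let $f$ be as in the definition of $U$, and let $g\notin\mathbb Rf$. The least and greatest eigenvalues of $g''_x$ relative to $f''_x$ are distinct. Each has multiplicity at least $a$: otherwise some $\pm g+sf$ would have between $1$ and $a-1$ negative eigenvalues, contrary to Lemma 1. Thus $2a\le d$.

If $2a=d$, the eigenvalues are $\tau(g)\pm\sigma(g)$. Here $\tau$ is linear, and $\sigma^2$ is a nonnegative quadratic form with kernel $\mathbb Rf$. This proves (i) and (ii). The sum of two nonproportional null elements has positive definite Hessian, so it dominates $\varepsilon f$ on $M$ by Lemma 1. This proves (iii). $\square$

For the rest of Sections 3 and 4, assume

$$d=2a,\qquad N=2a+\delta+2,\qquad\delta\ge1.$$

The set $D=\{(x,f):x\in U,\ f\in W_x\text{ null}\}$ is a manifold of dimension $N-1$. Define $\rho:D\to\mathcal A$ by $\rho(x,f)=f$.

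**Lemma 2.** *The kernel of $d\rho$ at $(x,f)$ is $\ker f''_x\times\{0\}$. Hence $\rho$ has constant rank $a+\delta+1$.*

*Proof.* A vector $(\xi,0)$ is tangent to the bundle of the spaces $W_x$ exactly when $f''_x\xi=0$. In that bundle, $D$ is the regular zero set of the least eigenvalue $\lambda=\tau-\sigma$. Take a curve in the bundle with velocity $(\xi,0)$, where $0\ne\xi\in\ker f''_x$. In a chart, $\lambda$ is bounded above along the curve by the Rayleigh quotient at $\xi$, with equality initially. Their derivatives therefore agree. The derivative of the quotient is a multiple of $f'''_x(\xi,\xi,\xi)$, which vanishes because $f\ge0$. Thus $(\xi,0)$ is tangent to $D$. $\square$

By the constant rank theorem, $D$ is covered by open sets $\mathcal D$ with the following properties: $\mathcal D$ is invariant under positive scaling of $f$, the image $\mathcal Z=\rho(\mathcal D)\subset\mathcal A_+$ is a connected submanifold, and $\rho:\mathcal D\to\mathcal Z$ is a submersion with connected fibers. We call such a set a *patch*. Fix one, and put

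$$M_f=\{x:(x,f)\in\mathcal D\},\qquad \mathcal Z_x=\{f:(x,f)\in\mathcal D\}.$$

Then $M_f$ is a connected $a$-manifold with tangent space $\ker f''_x$ at $x$.

For $f\in\mathcal Z$, let $\Gamma_f$ be the face $\operatorname{conv}M\cap\{f=0\}$. Let $\Sigma_f$ be its relative boundary and $\Lambda_f\subset\mathcal A^*$ its linear span. A point of $\Gamma_f$, viewed as a function on $\mathcal Z$, has a minimum at $f$. Hence every $y\in\Lambda_f$ has a critical point at $f$. By homogeneity, its Hessian $y''_f$ is a quadratic form on

$$\mathcal T_f=T_f\mathcal Z/\mathbb Rf,\qquad \dim\mathcal T_f=a+\delta.$$

**Lemma 3.** *Let $(x,f)\in\mathcal D$.*

(i) *One has $\dim\Lambda_f=a+2$ and $T_f\mathcal Z=\Lambda_f^\perp$. Every nonempty open part of $M_f$ spans $\Lambda_f$. The topological $a$-sphere $\Sigma_f$ lies in $M$ and coincides with $M_f$ near $x$.*

(ii) *The space $W_x\cap\Lambda_f^\perp$ is the hyperplane tangent to the Lorentz cone at $f$. Moreover, $\delta\le a$, and*
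$$W_x\cap W_{x'}\cap\Lambda_f^\perp=\mathbb Rf\quad\text{for }x'\in M_f\setminus\{x\}\text{ near }x.\tag{2}$$

(iii) *The form $x''_f$ is nonnegative. Its kernel is $(W_x\cap\Lambda_f^\perp)/\mathbb Rf$, of dimension $\delta$.*

*Proof.* (i) Since $\Lambda_f$ annihilates $T_f\mathcal Z$, its dimension is at most $a+2$. An $a$-manifold of exposed points cannot lie in an affine space of dimension $a$. This gives equality and the spanning assertion. The proper faces of $\Gamma_f$ have dimension at most $a$, so $M_f\subset\Sigma_f\subset M$. Near $x$, the zeros of $f|_M$ lie in the $a$-manifold on which the derivatives transverse to $\ker f''_x$ vanish. That manifold contains $M_f$, and so coincides with it near $x$.

(ii) The space contains $T_f\mathcal Z_x$. It is not all of $W_x$, because some element of $W_x$ has $x$ as its only zero in $M$. Write this hyperplane as $\mathbb Rf\oplus W'$. By Proposition 2(ii), nonzero elements of $W'$ have nondegenerate Hessians. By compactness of the unit sphere of $W'$, none has another critical point in a fixed neighborhood of $x$. This proves (2).

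Elements of $W'$ vanish on $M_f$. Thus, for $0\ne\xi\in T_xM_f$, the map $k\mapsto k''_x\xi$ embeds $W'$ into $(T_xM/T_xM_f)^*$. Hence $\delta\le a$.

(iii) The function $x$ is nonnegative on $\mathcal Z$ and vanishes on $\mathcal Z_x$, which gives one inclusion. For $g$ in a bounded part of $\mathcal A_+$, Taylor's formula on $M$ gives $|d(g|_M)(x)|^2\le c\,g(x)$. Apply this along a curve in $\mathcal Z$ through $f$ with velocity $k$. If $x''_f(k)=0$, it follows that $k\in W_x$. $\square$

**Theorem 2 (Possible dimensions).** *If $d=2a$ and $N\ge d+3$, then*
$$a\in\{1,2,4,8\},\qquad N\in\{3a+1,\,3a+2\}.$$
*Moreover, for $f$ in a dense subset of $\mathcal Z$, the sphere $\Sigma_g$ meets $\Sigma_f$ for all $g\in\mathcal Z$ near $f$.*

*Proof.* The map $g\mapsto\Gamma_g$ is upper semicontinuous. Let $f$ be a point of continuity, as provided by (T4). All these convex sets have dimension $a+1$, so radial parametrizations of their boundaries converge uniformly as $g\to f$. Hence the nearby spheres $\Sigma_g$ are homotopic in $M$ and define one class $\alpha\in H_a(M)$.

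Take $x\in M_f$. Since $\delta\ge1$, there are $g\in\mathcal Z_x\setminus\mathbb Rf$ arbitrarily near $f$. By Proposition 2(iii) and Lemma 3(i), the spheres $\Sigma_f$ and $\Sigma_g$ meet only at $x$, where they are smooth and transverse. Thus $\alpha\cdot\alpha=1$. In particular, no nearby sphere is disjoint from $\Sigma_f$.

Pull $TM$ back to $\Sigma_f\cong S^a$. Classes of degrees $1,\dots,a-1$ vanish there, so (T2) gives $w_a=v_a\ne0$. By (T1), $a\in\{1,2,4,8\}$. The pulled-back normal bundle also has $w_a\ne0$. Its top class vanishes by (T2), so $N-d\ge a+1$. Finally, $N-d=\delta+2\le a+2$ by Lemma 3(ii). $\square$

## 4. Rigidity at the Half-Dimension Limit

By Theorem 2, $\delta=a$ or $\delta=a-1$. In the second case $a$ is even.

**Lemma 4.** *For every $f\in\mathcal Z$, the manifold $M_f$ lies in the zero set of a nondegenerate quadratic form $p_f$ of Lorentz signature on $\Lambda_f$.*

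*Proof.* *Step 1.* Consider the polynomial $\Delta(y)=\det y''_f$ on $\Lambda_f$, of degree $a+\delta$. By (2) and Lemma 3(iii), the form $(x+x')''_f$ is positive definite for nearby distinct $x,x'\in M_f$. Hence $\Delta\not\equiv0$. By Lemma 3(iii), $\Delta$ vanishes to order at least $\delta$ along the cone over $M_f$, which is a hypersurface in $\Lambda_f$.

Let $P$ be an irreducible factor of $\Delta$ vanishing on an open part of this hypersurface. That part is Zariski dense in $\{P=0\}$, so $P^\delta$ divides $\Delta$. Near a generic point of that part, $\{P=0\}$ coincides with the cone over $M_f$. Since $M_f$ contains no segment, $P$ is not linear and is not invariant under any nonzero translation. In particular, $y\mapsto y''_f$ is injective. For the same reason, if $P$ is quadratic, it has Lorentz signature.

Unless $(a,\delta)=(2,1)$, we have $3\delta>a+\delta$. Then $P$ is quadratic and is the only such factor. The other factors vanish on nowhere dense subsets of $M_f$, so $P$ vanishes on all of $M_f$. If $(a,\delta)=(2,1)$, the same conclusion follows once we show that the cubic $\Delta$ has a linear factor.

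*Step 2.* We claim that for every $v\in\mathcal T_f$ there is $y\in\Gamma_f$ with $y''_fv=0$.

First let $f$ belong to the dense set of Theorem 2. Take a curve $g_t$ in $\mathcal Z$ through $f$ with velocity $v$, and points $y_t\in\Sigma_{g_t}\cap\Sigma_f$. Then
$$0=g_t(y_t)=\tfrac12t^2(y_t)''_f(v,v)+O(t^3).$$
A limit point $y$ satisfies $y''_f(v,v)=0$ and $y''_f\ge0$, as required. The claim extends to all $f$ by compactness of $\operatorname{conv}M$.

*Step 3.* Let $(a,\delta)=(2,1)$. Consider the linear map $y\mapsto y''_fv$ from the four-dimensional space $\Lambda_f$ to the three-dimensional space $\mathcal T_f^*$.

Suppose it is onto for all $v$ outside finitely many lines. Its kernel is then spanned by the vector $y(v)$ of signed maximal minors, and $y(-v)=-y(v)$. By Step 2, the nonzero form $y(v)''_f$ is semidefinite. Its trace is therefore a continuous odd function without zeros on the complement of finitely many lines in $\mathbb R^3$. This is impossible, because that complement is connected.

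So surjectivity fails in infinitely many directions $v$. Let $\Pi\subset\operatorname{Sym}^2\mathcal T_f$ be the two-dimensional annihilator of the forms $y''_f$. For each such $v$, it contains a nonzero product $v\cdot w$. Thus $\Pi$ is a pencil of singular conics. Such a pencil has a common linear factor or a common singular point. Explicitly, there is a plane $\mathcal T'\subset\mathcal T_f$ with $\Pi=w\cdot\mathcal T'$ for some $w\neq0$, or with $\Pi\subset\operatorname{Sym}^2\mathcal T'$.

In the first case, $y''_fw=0$ on a hyperplane of $\Lambda_f$. In the second, $y''_f|_{\mathcal T'}=0$ on a hyperplane of $\Lambda_f$. In both cases $\Delta$ vanishes on a hyperplane, as required. $\square$

Let $p_f^*$ be the dual quadratic form, and put $q_f(g)=p_f^*(g|_{\Lambda_f})$ for $g\in\mathcal A$. If $x\in M_f$ and $g\in W_x$, then $g|_{\Lambda_f}$ is a multiple of the tangent functional to $\{p_f=0\}$ at $x$. Therefore

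$$q_f(g)=0,\qquad\text{and }dq_f(g)\text{ is a nonzero multiple of }x\text{ if }g|_{\Lambda_f}\ne0.\tag{3}$$

Call two nonproportional elements $f,g\in\mathcal Z$ *joined* if $M_f$ meets $M_g$. The common point is unique and is denoted by $x(f,g)$.

**Lemma 5.** *The joined pairs form an open subset of $\mathcal Z\times\mathcal Z$, on which $x(\cdot,\cdot)$ is a submersion into $U$. For a joined pair with $x=x(f,g)$,*
$$\Lambda_f^\perp\cap\Lambda_g^\perp\subset W_x,\qquad \dim(\Lambda_f^\perp\cap\Lambda_g^\perp)=\delta,\qquad\Lambda_f\cap\Lambda_g=\mathbb Rx.\tag{4}$$
*The submanifolds $\mathcal Z$ and $U$ are real analytic, and every $q_f$ vanishes on all of $\mathcal Z$.*

*Proof.* The triples $(x,f,g)$ with nonproportional $f,g\in\mathcal Z_x$ form a manifold of dimension $2a+2(\delta+1)=2\dim\mathcal Z$. Its map to $\mathcal Z\times\mathcal Z$ is an immersion by Lemma 2 and Proposition 2(iii). It is therefore a local diffeomorphism, which proves the first assertion.

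The space $\Lambda_f+\Lambda_g$ contains $x$ and $T_xM$, so its annihilator lies in $W_x$. By Lemma 3(ii), this annihilator is the intersection of two distinct hyperplanes of $W_x$. Counting dimensions gives (4).

Fix $g\in\mathcal Z$ and an element $f$ joined to it. For all $f'$ near $f$, the form $q_{f'}$ vanishes on a neighborhood of $g$ in $\mathcal Z$. By (3), its differential at $g$ is a nonzero multiple of $x(f',g)$. These points fill an open part of $M_g$, and so span $\Lambda_g=(T_g\mathcal Z)^\perp$. Thus $\mathcal Z$ is locally defined by $a+2$ quadratic equations with independent differentials, and is analytic.

Each $q_f$ vanishes on an open part of the connected manifold $\mathcal Z$, hence everywhere. By (4), $x(f,g)$ depends analytically on $(f,g)$. Since the patch was arbitrary, $U$ is analytic. $\square$

**Lemma 6.** *There are a matrix $H\in\mathbb J$ and a linear identification $\mathcal A=H^\perp$ under which a nonempty open part of $\mathcal Z$ lies in $\mathcal R$. Here $H=0$ if $\delta=a$, and $H$ is indefinite if $\delta=a-1$.*

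*Proof.* *Step 1. Coordinates.* Take three pairwise nonproportional elements $f_0,f_1,f_2$ of some $\mathcal Z_x$. By Lemma 3(iii), we can move $f_2$ slightly in $\mathcal Z$ so that $f_2(x)>0$. The three elements remain pairwise joined. Put $x_k=x(f_i,f_j)$ for $\{i,j,k\}=\{0,1,2\}$. By Proposition 2(iii), $f_i(x_i)>0$, and we rescale so that $f_i(x_i)=1$.

Put $t_i(g)=g(x_i)$. Let $u_i(g)\in\mathbb R^a$ be the restriction of $g$ to the $p_{f_i}$-orthogonal complement of $x_j,x_k$ in $\Lambda_{f_i}$. In suitable Euclidean coordinates, the equations $q_{f_i}=0$ read

$$|u_i|^2=t_jt_k\quad\text{on }\mathcal Z.\tag{5}$$

In particular, all the $u_i$ vanish at $f_0,f_1,f_2$.

The linear map $(t,u):\mathcal A\to\mathbb R^{3a+3}$ is injective. Indeed, by (4) its kernel lies in $W_{x_1}\cap W_{x_2}\cap\Lambda_{f_0}^\perp$. This space is $\mathbb Rf_0$ by (2), and $t_0(f_0)=1$.

If $\delta=a$, the map is onto. If $\delta=a-1$, its image is a hyperplane containing the images of the $f_i$, so it has an equation

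$$\langle b_0,u_0\rangle+\langle b_1,u_1\rangle+\langle b_2,u_2\rangle=0.\tag{6}$$

Each $b_i$ is nonzero, because $\Lambda_{f_j}^\perp\cap\Lambda_{f_k}^\perp=\{t=0,\ u_j=u_k=0\}$ has dimension $a-1$.

*Step 2. Two families of affine fibers.* Work on $\mathcal Z\cap\{t_0=1\}$ near $f_0$, and write $v=u_2$, $w=u_1$, $h=u_0$. By (5),

$$t_1=|v|^2,\qquad t_2=|w|^2,\qquad|h|=|v||w|.\tag{7}$$

Since $T_{f_0}\mathcal Z=\{t_1=t_2=0,\ u_0=0\}$, this part of $\mathcal Z$ is a graph over a submanifold $\mathcal H\subset\mathbb R^a\times\mathbb R^a$ of dimension $a+\delta$. Both coordinates $v$ and $w$ are submersions on $\mathcal H$.

Each $g$ in this part is joined to $f_1$, say at $y$. By Lemma 3(ii), restriction from $W_y$ to $\Lambda_{f_1}$ has rank one. Hence $t_2$ and $w$ are constant on $W_y\cap\{t_0=1\}$, and $W_y\cap\{t_0=0\}$ is the tangent hyperplane at $f_1$.

The null elements of $W_y$ with $t_0=1$ therefore form a paraboloid. Projection along $f_1$ maps it diffeomorphically onto a $\delta$-dimensional affine space. On that space, $(v,h)$ is affine and injective. By (7), $v$ alone is injective there.

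It follows that, locally, the fiber of $\mathcal H$ over $w$ is an open part of a $\delta$-dimensional affine space $R(w)$, on which $h$ is affine. Exchanging $f_1$ and $f_2$ gives the same statement for fibers over $v$, with affine spaces $R'(v)$.

We shall prove that on some open part of $\mathcal H$,

$$h=\mu(v,w),\qquad\mu\text{ bilinear},\qquad|\mu(v,w)|=|v||w|\text{ for all }v,w.\tag{8}$$

If $\delta=a$, then $h$ is separately affine on an open subset of $\mathbb R^{2a}$, and (7) gives (8). Assume now that $\delta=a-1$.

*Step 3. A parity argument.* Pass to a small open part of $\mathcal H$ on which $\langle b_1,w\rangle$ and $\langle b_2,v\rangle$ are nonzero. The hyperplane $R(w)$ misses the origin: at $v=0$, the affine extension of $h$ would vanish by (7), contradicting (6). Likewise, $R'(v)$ misses the origin. Hence

$$h=A(w)v=B(v)w,$$

where $A(w)/|w|$ and $B(v)/|v|$ are orthogonal matrices depending smoothly on their arguments.

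Let $(v,w)$ and $(v,w')$ be nearby points of $\mathcal H$. For $\xi\in R(w)\cap R(w')$ near $v$, one has $(A(w)-A(w'))\xi=B(\xi)(w-w')$. So the quadratic form

$$\xi\longmapsto|(A(w)-A(w'))\xi|^2-|w-w'|^2|\xi|^2\tag{9}$$

vanishes on the span of $R(w)\cap R(w')$, which has dimension at least $a-1$. It therefore has at most one positive and at most one negative eigenvalue.

On the other hand, its matrix is a linear combination of the identity and the symmetric part of the rotation $A(w)^TA(w')/(|w||w'|)$. Since $a$ is even, all its eigenvalues have even multiplicity. Thus (9) is identically zero. Letting $w'\to w$, we obtain

$$|(dA(w)\eta)\xi|=|\eta||\xi|\quad\text{for all }\xi\text{ and all }\eta\text{ parallel to }R'(v).\tag{10}$$

*Step 4. Bilinearity.* Suppose first that $R'(v)$ is not locally constant along some fiber over $w$. The same then holds for all nearby $w$. For these $w$, the quadratic identity (10) holds on infinitely many hyperplanes of vectors $\eta$, hence for all $\eta$. For each unit $\xi$, the map $w\mapsto A(w)\xi$ is thus a local Euclidean isometry, and so is affine. It preserves norms, so it is linear. This proves (8).

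Otherwise, through each point, $\mathcal H$ contains an open part of a product of hyperplanes $\{\alpha(v)=1\}\times\{\beta(w)=1\}$, with $\alpha,\beta$ linear. On this product, $h$ is separately affine. It is therefore the restriction of a bilinear map $\mu$ with $|\mu(v,w)|=|v||w|$. Homogenizing (6) gives

$$\langle b_0,\mu(v,w)\rangle=-\alpha(v)\langle b_1,w\rangle-\langle b_2,v\rangle\beta(w).$$

The left side has rank $a$ and the right side has rank at most two. Hence $a=2$, and $\mu(b_2^\perp,b_1^\perp)\subset b_0^\perp$. On $\mathbb R^2=\mathbb C$, the map $\mu$ is a unimodular multiple of $vw$, $\bar vw$, $v\bar w$ or $\bar v\bar w$. The last inclusion leaves eight possibilities. The corresponding closed sets $\{h=\mu(v,w)\}$ cover the part of $\mathcal H$ under consideration, so one has nonempty interior. This proves (8) again.

*Step 5.* By (T3), we may assume $\mu(v,w)=\bar vw$. Identify $(t,u)$ with

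$$\begin{pmatrix}t_0&u_2&u_1\\ \bar u_2&t_1&u_0\\ \bar u_1&\bar u_0&t_2\end{pmatrix}\in\mathbb J.$$

By (7) and (8), an open part of $\mathcal Z$ consists of positive multiples of the rank-one matrices $(1,v,w)^*(1,v,w)$. Equation (6) is orthogonality to a nonzero matrix $H$ with zero diagonal, and such a matrix is indefinite. $\square$

**Theorem 3 (Classification).** *Let $M$ be a compact connected smooth manifold without boundary, of dimension $2a\geq2$, embedded in $\mathbb R^N$ with affine hull $\mathbb R^N$. Assume $N\ge2a+3$. Then $M$ satisfies $(E_a)$ if and only if, up to affine isomorphism, one of the following holds.*

(A) *$a\in\{1,2,4,8\}$, $N=3a+2$ and $M=\mathcal P$.*

(B) *$a\in\{2,4,8\}$, $N=3a+1$ and*
$$\pi_H(\mathcal P_H)\subset M\subset\pi_H(\mathcal B)$$
*for an invertible $H\in\mathbb J$ with trace zero. In this case $\operatorname{conv}M=\pi_H(\mathcal B)$.*

*Proof.* Sufficiency follows from the description of the faces of $\mathcal B$ and from Proposition 1.

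For necessity, use Lemma 6 and shrink the patch so that $\mathcal Z\subset\mathcal R$. Write $\pi:\mathbb J\to\mathcal A^*=\mathbb J/\mathbb RH$ for the quotient map. After an automorphism of $\mathbb J_+$ and a change of sign, $H$ is one of

$$0,\qquad\operatorname{diag}(1,-1,0),\qquad\operatorname{diag}(1,1,-2).$$

Put $\mathcal O=\mathcal P$ in the first case and $\mathcal O=\mathcal O_H$ in the others. In the second case $\mathcal O=\{e_{33}>0\}$ is an affine plane. In the third, $\mathcal O=\{e_{33}<2/3\}$ is the complement of a closed ball. Thus $\mathcal O$ is always connected.

Let $\mathbf 1\in H^\perp$ represent the constant function one. Where $\langle\mathbf1,e\rangle>0$, define
$$\psi(e)=\pi(e)/\langle\mathbf1,e\rangle\in X.$$
At points of $\mathcal O$ in its domain, $\psi$ is an immersion. The affine functions vanishing to second order on its image at $\psi(e)$ form the space $W^e=\mathbb J_e\cap H^\perp$. Let $\mathcal O_1$ be the interior of the set of $e\in\mathcal O$ for which $\psi(e)$ is defined and lies in $U$.

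*Step 1. The set $\mathcal O_1$ is nonempty.* Let $x=x(f,g)$, and take $e\in\mathcal P$ orthogonal to $f$ and $g$. The functional $\pi(e)\ne0$ is nonnegative on $\mathcal Z$ and vanishes at $f$ and $g$. By Lemma 3(i) and (4), it is a multiple of $x$. The multiple is positive, since $x$ is nonnegative and not identically zero on $\mathcal Z$.

Choosing $f,g$ continuously in $x$ gives a continuous injection $x\mapsto e$ between manifolds of dimension $2a$. Its image is open. If $H\ne0$, this image lies in $\mathcal P_H$, and $\mathcal P_H\setminus\mathcal O_H$ is nowhere dense. Hence $\mathcal O_1\ne\emptyset$.

*Step 2. One has $\mathcal O_1=\mathcal O$.* Otherwise some coordinate ball in $\mathcal O_1$ has a boundary point $e\in\mathcal O\setminus\mathcal O_1$. Since $\pi(e)\ne0$ lies in the closed cone $\mathbb R_+M$, the point $x=\psi(e)$ is defined and belongs to $M$. By continuity, $W_x=W^e$, and the Hessians of its elements on $M$ and on the image of $\psi$ agree.

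The positive semidefinite elements of rank two form a nonempty open subset $\mathcal G$ of $W^e$. Their Hessians are positive definite. By Lemma 1 at nearby points of $\psi(\mathcal O_1)$ and a passage to the limit, $\mathcal G\subset\mathcal A_+$.

Suppose that some element of $\mathcal G$ vanishes at $y\in M$. Then all of $W_x$ vanishes at $y$, so $\eta=y-x\in T_xM$. Take any $f\in\mathcal G$ and a smooth curve $e_t$ entering the ball from $e$. Choose smoothly $f_t\in W^{e_t}$ with $f_0=f$, and let $\xi$ be the initial velocity of $\psi(e_t)$. For small $t>0$, Lemma 1 gives

$$0\le f_t(y)=-t\,f''_x(\xi,\eta)+O(t^2).$$

The vector $\xi$ ranges over an open half-space. Hence the covectors $f''_x\eta$ lie in one line, for all $f\in\mathcal G$ and therefore for all $f\in W_x$.

If $\eta\ne0$, the kernel of $f\mapsto f''_x\eta$ consists of elements with degenerate Hessian. It is then an isotropic subspace of the Lorentz space $\mathbb J_e$, and has dimension at most one. This contradicts $\dim W_x\ge3$. Therefore $y=x$, and $x\in U$.

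Both $U$ and $\psi$ are analytic, so $\psi$ maps a neighborhood of $e$ into $U$. This contradicts $e\notin\mathcal O_1$.

*Step 3. The case $H=0$.* The set $\psi(\mathcal P)$ is open and compact in $M$, so it equals $M$. The matrix $\mathbf1$ is positive definite, and an automorphism of $\mathbb J_+$ turns it into the identity. This gives (A).

*Step 4. The case $H=\operatorname{diag}(1,-1,0)$ is impossible.* The points $e_1=\operatorname{diag}(1,0,0)$ and $e_2=\operatorname{diag}(0,1,0)$ lie in the closure of $\mathcal O$ and have the same image $x\in M$. The map $\psi$ is an immersion at both. Passing to the limit gives
$$\mathbb J_{e_1}\cap H^\perp=W_x=\mathbb J_{e_2}\cap H^\perp.$$
But only the first of these spaces contains matrices with a nonzero $(2,3)$ entry.

*Step 5. The case $H=\operatorname{diag}(1,1,-2)$.* Step 2 gives $\psi(\mathcal P_H)\subset M$. By Proposition 1, $\pi(\mathbb J_+)$ lies in the cone over $\operatorname{conv}M$. Hence $\mathbf1$ is positive definite.

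Conversely, the cone $\mathbb J_+\cap H^\perp$ is generated by rank-one elements, because $\mathbb J_+$ has no two-dimensional face. Let $z,z'$ be two nonproportional such elements, lying in $\mathbb J_e$. The functional $\langle H,\cdot\rangle$ vanishes at the interior point $z+z'$ of $\mathbb J_+\cap\mathbb J_e$, but not on all of $\mathbb J_e$. Thus $e\in\mathcal O$, and $z\in\mathcal A_+$ by Lemma 1. It follows that $\mathbb J_+\cap H^\perp\subset\mathcal A_+$. By separation, $M\subset\pi(\mathbb J_+)$.

Finally, turn $\mathbf1$ into the identity by an automorphism of $\mathbb J_+$. The transformed $H$ is invertible and has trace zero, and (B) holds. $\square$

**Remark 1.** In case (B), the image of the ball $\mathcal P\setminus\mathcal P_H$ lies in the interior of the convex hull. It can be deformed there without affecting $(E_a)$. The conclusion therefore cannot be strengthened to $M=\pi_H(\mathcal P)$.

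## 5. Duality for Cone-Constrained Problems on Manifolds

Define

$$\kappa(d)=\begin{cases}d/2+1,&d\in\{2,4,8,16\},\\ \lceil d/2\rceil,&\text{otherwise.}\end{cases}$$

**Theorem 4 (The number of objectives and constraints).** *Let $M$ be a compact connected smooth submanifold without boundary, of dimension $d\geq1$ and of codimension at least three in its affine hull.*

(i) *If every affine pair $F\times G$ is convexlike on $M$, then $m+p\le\kappa(d)$.*

(ii) *If every scalar problem on $M$ with a linear objective, $a$ affine inequality constraints and a Slater point has strong duality, then $a+1\le\kappa(d)$.*

(iii) *If a single set-valued pair $F\times G$, with nonempty values and $F(M)$ bounded, is stably convexlike on $M$, then $m\le\kappa(d)$.*

*For every $d$, some such $M$ attains all three bounds. If the left side of one of them equals $d/2+1$, then $M$ is one of the manifolds of Theorem 3.*

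*Proof.* By Theorem 1, the hypotheses of (i) and (ii) give $(E_{m+p-1})$ and $(E_a)$, respectively. In (iii), the sets $(t^{-1}F+L)(M)+K$ are convex for all $t>0$ and all linear $L$. Letting $t\to\infty$ shows that $L(M)+K$ is convex, so $(E_{m-1})$ holds. The bounds and the last assertion now follow from Proposition 2 and Theorem 3.

For $d=2,4,8,16$, the plane $\mathcal P$ attains the bounds. For any other $d$, put $k=\lceil d/2\rceil$ and write points of $S^d$ as $s=(u,v,r)\in\mathbb R^k\times\mathbb R^k\times\mathbb R^{d+1-2k}$. The manifold

$$M=\{(s,\ |u|^2-|v|^2,\ 2\langle u,v\rangle):s\in S^d\}$$

affinely spans $\mathbb R^{d+3}$. Every nonzero combination of the two quadratic forms has a least eigenspace $E$ of dimension $k$, and both forms are scalar on $E$.

By the optimality conditions for a quadratic function on a sphere, a nonconstant affine function on $M$ is minimized at a point or on a sphere $S^d\cap(s_0+E)$. On such a sphere, both quadratic coordinates are affine in $s$. Thus all proper faces of $\operatorname{conv}M$ are points or $k$-balls, and $(E_{k-1})$ holds. Theorem 1 finishes the proof, with $F=0$ and $G=0$ in (iii). $\square$

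**Remark 2.** (a) The results also apply to nonlinear classes. Let $\mathcal C$ be a finite-dimensional space of smooth functions on a compact connected $d$-dimensional submanifold without boundary. Assume that $\mathcal C$ contains the affine functions and that $\dim\mathcal C\ge d+4$. Embedding the manifold by a basis of $\mathcal C$ turns $\mathcal C$ into the affine class, and Theorems 3 and 4 apply.

(b) The codimension assumption is needed. The sphere $S^d$ satisfies $(E_d)$, and $S^a\times S^a\subset\mathbb R^{2a+2}$ satisfies $(E_a)$ for every $a$.

(c) The restriction to four dimensions is global. For any $a\ge2$, consider the set from quadratic matrix programming (compare [5])
$$\{(t^2,\ t\xi,\ \xi^T\xi):t\in\mathbb R,\ \xi\in\mathbb R^{a\times2},\ t^2+|\xi|^2=1\}.$$
Where $t\ne0$, it is a smooth $2a$-manifold of codimension three. A nonzero nonnegative affine function on it has the form $\alpha t^2+2t\langle b,\xi\rangle+\operatorname{tr}(\xi\Xi\xi^T)$. If $\Xi$ has rank two, the zero set is at most a point. If $\Xi$ has rank one, it is a point or an $a$-dimensional ellipsoid. If $\Xi=0$, it is the full disc $t=0$. Hence $(E_a)$ holds, and Theorem 2 needs smoothness at every point.

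Recall that $M$ is *tight* if $M\cap\mathfrak h\to M$ is injective in Čech homology for every closed half-space $\mathfrak h$. An *Eells–Kuiper manifold* is a closed smooth manifold with a Morse function having exactly three critical points. In dimensions 8 and 16, there are infinitely many, distinguished by their Pontryagin numbers [17].

**Corollary 1.** (i) *Let $M$ be a smoothly and tightly embedded closed $2a$-manifold whose reduced homology vanishes in degrees below $a$. If its codimension in its affine hull is at least three, then $M$ is as in Theorem 3. In particular, $\mathbb FP^2$ is a connected summand of $M$.*

(ii) *An Eells–Kuiper manifold of dimension 8 or 16 with a smooth tight embedding in any Euclidean space is homeomorphic to $\mathbb HP^2$ or $\mathbb OP^2$.*

*Proof.* (i) By Kuiper's top-set theorem [8], the intersection of a tight set with a supporting hyperplane is tight. Iterating, the homology of $M\cap\Gamma$ injects into that of $M$ for every face $\Gamma$ of $\operatorname{conv}M$.

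If $(E_a)$ fails, take a face $\Gamma\not\subset M$ of least dimension $j$, so that $1\le j\le a$. The set $M\cap\Gamma$ contains the relative boundary of $\Gamma$ and misses a relative interior point. It therefore retracts onto $S^{j-1}$, contradicting the assumption on homology. Theorem 3 now applies, and $\mathcal P_H$ is $\mathbb FP^2$ with an open ball removed.

(ii) Such a manifold has one cell in each of the dimensions $0,a,2a$, where $a=4$ or $8$. Poincaré duality and (T2) give $w_a\ne0$, so its codimension is at least $a+1$. By (i), $M=\mathbb FP^2\#M'$. The summand $M'$ is a simply connected integral homology sphere, and is homeomorphic to a sphere by Smale's theorem [18]. $\square$
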